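# A Lower Bound on Formulation Size for the Ring Spur Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Ring Spur Assignment Problem (RSAP), a network is covered by spurs and by local rings of at most $R$ nodes, and a tertiary ring joins the local rings. On $n$ nodes and $m$ edges, the ring representatives formulation of Carroll, Fortz, Labbé and McGarraghy has size of order $nm$ before subtours are eliminated. We ask how few inequalities a linear program with cost-independent constraints can have if its bound is never worse than that of their formulation with generalised subtour elimination. For every fixed $R\ge3$, the worst case over labelled networks with $m$ edges is $m^{2-1/\lceil R/2\rceil}$, up to a logarithmic factor. For fixed even $R$ we determine the worst case, to the same accuracy, at every density and maximum degree $\Delta$: it is $\min\{nm,\ m^{2-2/R},\ m\Delta^{R/2-1}\}$. The lower bounds are unconditional and allow arbitrary variables.

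**Keywords:** Survivable Network Design, Bounded Rings, Extended Formulations, Nonnegative Rank

## 1 Introduction

Operators protect traffic by routing it over short rings. Exact methods for designing such networks solve many linear programs, so the choice of model is a compromise between size and strength.

Carroll et al. (2013) make this choice for the Ring Spur Assignment Problem (RSAP). They have two formulations with $O(n^3)$ variables and the same observed bound, and they adopt the one that is smaller by a constant factor. It keeps a copy of the edge variables for each possible ring representative, so its size is of order $nm$.

In this paper we determine how much further the size can be reduced without losing bound. The benchmark is their relaxation with all generalised subtour elimination constraints. We allow any new variables and any constraints that do not depend on the costs. For a fixed ring bound $R$, the worst-case size on labelled networks with $m$ edges is $m^{2-1/\lceil R/2\rceil}$, up to a logarithmic factor. In terms of $n$ alone it is $n^3$, to the same accuracy.

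For even $R$ we obtain the answer at every density. Table 1 covers the ring bounds tested by Carroll et al. (2013) and the SONET limit of sixteen. With their practical value $R=8$, no reformulation can improve on the order $nm$ in the worst case once $m\ge n^{4/3}$. On polynomially sparser networks, a polynomial saving is always possible.

| ring bound $R$ | 4 | 8 | 12 | 16 |
|---|---|---|---|---|
| size in terms of $m$, up to $O(\log m)$ | $m^{3/2}$ | $m^{7/4}$ | $m^{11/6}$ | $m^{15/8}$ |
| order $nm$ is needed once $m$ reaches order | $n^{2}$ | $n^{4/3}$ | $n^{6/5}$ | $n^{8/7}$ |

Table 1: Worst-case size of formulations that match the benchmark

Section 2 defines the problem and the formulations we allow, and Section 3 reviews related work. Section 4 recalls the benchmark and states the main theorem. We prove the lower bound in Section 5 and the upper bound in Section 6, and conclude in Section 7. The Appendix proves the matrix bound used in Section 5.

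## 2 The Ring Spur Assignment Problem (RSAP)

A *network* is a connected simple graph $G=(V,E)$ with nodes labelled $1,\dots,n$. A *ring* is a cycle with at most $R$ nodes. We treat $R\ge3$ as a constant, and implied constants may depend on it.

**Instance:** a network $G$, edge costs $c\ge0$ and a spur penalty $b\ge1$.

**Problem:** Find a cheapest solution consisting of

- node-disjoint rings, called local rings;
- for each remaining node, a spur edge to a node of a local ring;
- a tertiary ring, which is a cycle of any length that uses only nodes of local rings and meets each local ring.

The cost is $c(\text{local rings})+c(\text{tertiary ring})+b\,c(\text{spurs})$. As in the integer program of Carroll et al. (2013), the preference for ring-only solutions is expressed through $b$.

We use the model of Braun et al. (2019). A *formulation* for $G$ consists of a polyhedron $Q$, a point $w^F\in Q$ for every solution $F$, and an affine function $\varphi_{c,b}$ for every $(c,b)$, such that $\varphi_{c,b}(w^F)$ is the cost of $F$. Its *bound* is $\inf_Q\varphi_{c,b}$. Its *size* is the number of inequalities defining $Q$, including sign constraints. Variables and equations are not counted.

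We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(A)=\sum_{e\in A}x_e$. The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices with sum $M$.

## 3 Formulations for Bounded Rings

Carroll et al. (2011) compare two RSAP models by size and bound. Monemi and Gelareh (2017) give a model with $O(n^2)$ variables and report a stronger relaxation. Our results count inequalities, so they do not conflict with theirs. We know of no earlier lower bound on the size of RSAP formulations.

Kaibel et al. (2012) use the colour-coding of Alon et al. (1995) to describe the convex hull of the $\ell$-cycles of $K_n$ with $2^{O(\ell)}n^3\log n$ inequalities. For kidney exchange, Dickerson et al. (2016) give a position-indexed model as strong as the model that enumerates cycles. Our upper bound combines these ideas with the separation of nodes by degree in Alon et al. (1997).

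The exponent $2-1/\lceil\ell/2\rceil$ first arose in the running time of Alon et al. (1997) for finding an $\ell$-cycle. Lincoln et al. (2018) show that it is optimal for weighted directed cycles, assuming the Min Weight Clique Hypothesis. They obtain matching bounds of order $nm$ at the densities $m=n^{1+1/j}$, and non-matching bounds in between. Our core graph is their sliding-window construction, with a variable step. Our bounds concern size rather than time. They need no hypothesis, and for even $R$ they also match at the intermediate densities.

Lower bounds through nonnegative rank go back to Yannakakis (1991). We follow the strategy of Chan et al. (2016) and Lee et al. (2015), in which each factor is approximated by a function of few variables and tested against a pseudo-expectation. The closest polynomial lower bound we know is the near-cubic bound of Pelleriti and Pokutta (2026) for the spanning tree polytope. It also tests the Fourier coefficients of the factors on a random column. Here we need an estimate that loses only a constant factor on sparse graphs, and a way to realise the hard matrix inside the RSAP relaxation.

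## 4 Ring Representatives Formulation

Ring $k$ is the local ring whose smallest node is $k$, so its variables are zero at nodes below $k$ and on their edges. The variables $x^k_e$ and $z_{ik}$ place edge $e$ and node $i$ on ring $k$. The variable $\alpha_{ik}$ says that $i$ joins ring $k$ to the tertiary ring, whose edges are given by $\beta_e$. Finally, $y_i$ says that $i$ is a ring node and $y_{ij}$ that $i$ is a spur attached to $j$.

Put $x=\sum_kx^k$ and $\alpha_i=\sum_k\alpha_{ik}$. Let $P(G)$ be the polytope of points with all variables in $[0,1]$ such that, for all $i,k\in V$ and $e=\{i,j\}\in E$,

$$
\begin{aligned}
&\textstyle\sum_k z_{ik}=y_i,\qquad y_i+\sum_{j}y_{ij}=1, &&(1)\\
&x^k(\delta(i))=2z_{ik},\qquad x^k_e\le z_{ik}, &&(2)\\
&\textstyle\sum_i z_{ik}\le Rz_{kk},\qquad z_{ik}\le z_{kk}, &&(3)\\
&\textstyle\sum_i\alpha_{ik}\ge z_{kk},\qquad \alpha_{ik}\le z_{ik}, &&(4)\\
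&\beta(\delta(i))=2\alpha_i,\qquad \beta_e\le\alpha_i, &&(5)\\
&x_e+y_{ji}\le y_i,\qquad x_e+y_{ij}+y_{ji}\le1,\qquad \beta_e+y_{ij}+y_{ji}\le1, &&(6)\\
&x^k(\delta(S))\ge2z_{lk}\qquad\text{for all } l\in S\subseteq V\setminus\{k\}. &&(7)
\end{aligned}
$$

Constraints (1)–(6) are the initial model of Carroll et al. (2013), with their connectivity constraints rewritten using the degree equations. Constraints (7) are their generalised subtour elimination constraints in cut form. The cases $|S|\le2$ follow from (2).

With $u=x+\beta$, the objective is $\sum_ec_eu_e+b\sum_{(i,j)}c_{ij}y_{ij}$. Let $\mathrm{LB}(c,b)$ be its minimum over $P(G)$. We call a formulation *strong* if its bound is at least $\mathrm{LB}(c,b)$ for all $c$ and $b$. Put

$$\gamma=\lceil R/2\rceil,\qquad \Phi=m\cdot\min\{n,\ m^{1-1/\gamma},\ \Delta^{\gamma-1}\}.$$

**Theorem 4.1.** *Fix $R\ge3$.*

*(a) Let $2\le\Delta\le n\le m\le n\Delta$. If $R$ is odd and at least 5, assume also that $m\le n^{\gamma/(\gamma-1)}$ or $m\ge n^{(\gamma-1)/(\gamma-2)}$. Then there is a labelled network with $O(n)$ nodes, $O(m)$ edges and maximum degree $O(\Delta)$ for which every strong formulation has size $\Omega(\Phi)$.*

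*(b) Every network with $n$ nodes, $m$ edges and maximum degree $\Delta$ has a formulation of size $O(\Phi\log n)$ that is strong for every labelling.*

For every $R$, the choice $n=\Delta=m$ is allowed in (a) and gives $\Omega(m^{2-1/\gamma})$. The choice $\Delta=n$, $m=n^2$ is also allowed and gives $\Omega(n^3)$. Part (a) remains true if further valid inequalities are added to the benchmark.

## 5 A Family of Hard Networks

### 5.1 The core

Choose integers $\kappa\ge2$, $t\ge1$, $d\ge1$ and $a$ such that

$$\ell:=2\kappa-1\le R,\qquad d\le a\le(\kappa-1)d,\qquad a=(\kappa-1)d\ \text{ if } R=\ell. \tag{8}$$

Put $N=2^a$ and $D=2^d$. A *word* is a pair $\xi=(j,w)$, where $j\in\{1,\dots,t\}$ and $w$ is a cyclic string of $\ell d$ bits. For $i\in\mathbb Z_\ell$, *window* $i$ consists of the positions $id,\dots,id+a-1$.

Let $v_i(\xi)$ be the triple formed by $i$, $j$ and the restriction of $w$ to window $i$. The *core* has these triples as nodes and the pairs $\{v_i(\xi),v_{i+1}(\xi)\}$ as edges. It has layers $V_0,\dots,V_{\ell-1}$ of $tN$ nodes each, and every node has $D$ neighbours in each adjacent layer. Each word $\xi$ gives an $\ell$-cycle $C_\xi$.

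A *signing* $\sigma$ assigns $\pm1$ to each core node. An edge is *monochromatic* if its ends have the same sign. Define

$$M(\sigma,\xi)=(\text{number of monochromatic edges of }C_\xi)-1.$$

This matrix is nonnegative because $\ell$ is odd. The following bound is proved in the Appendix.

**Theorem 5.1.** $\operatorname{rk}_+M\ge2^{-O(\ell)}\,tN^2D$.

### 5.2 The network

We extend the core to a network $G$ in three steps.

*Link edges.* If $R>\ell$, give each $k\in V_0$ copies $k^\ell,\dots,k^{R-1}$, which form new layers $V_\ell,\dots,V_{R-1}$. Redirect the edges between $V_{\ell-1}$ and $k$ to $k^\ell$. We still call them core edges. Add the path $k^\ell,\dots,k^{R-1},k$ of *link edges*.

In all cases there are now $R$ layers, and $C_\xi$ has become a cycle with one node in each. The edges between $V_{R-1}$ and $V_0$ are called *closing edges*.

*Parking paths.* List each layer as $o_1,\dots,o_p$, where $p=tN$. For $1\le j<p$, add a *parking path* on $R-1$ new nodes, and join both its ends to both $o_j$ and $o_{j+1}$. Let $\Pi$ be the set of edges within parking paths.

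*Hubs.* The *hubs* are the nodes of $V_0$, together with one node on each parking path of the layers other than $V_0$. No two hubs are adjacent so far. Add a cycle $T$ through all the hubs, and give the hubs the smallest labels.

There are $h=p+(R-1)(p-1)$ hubs and

$$Rp+R(p-1)(R-1)=Rh$$

nodes. The network has $O(tN)$ nodes, $O(tND)$ edges and maximum degree $O(D)$.

Each word $\xi$ gives a solution $F_\xi$ without spurs. One local ring is $C_\xi$. In a layer where $C_\xi$ uses $o_s$, close parking path $j$ through $o_j$ if $j<s$ and through $o_{j+1}$ if $j\ge s$. These rings partition the nodes, and each has $R$ nodes and exactly one hub. The tertiary ring is $T$.

### 5.3 A face of the relaxation

Let $P_0$ be the face of $P(G)$ on which every spur variable $y_{ij}$ is zero. On $P_0$ we have $y_i=1$ and $u(\delta(i))=2+2\alpha_i$. Let $\mathcal F$ be the face of $P_0$ obtained by minimising, in this order,

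$$f_1=u(E),\qquad f_2=\sum_{i\text{ not a hub}}u(\delta(i)),\qquad f_3=-u(\Pi).$$

**Lemma 5.2.** *The face $\mathcal F$ contains every $F_\xi$. At each of its points:*

*(i) $\beta$ vanishes outside $T$, and $x^k=0$ if $k$ is not a hub;*

*(ii) if $k$ is a hub, then $z_{kk}=1$, $\sum_iz_{ik}=R$, and $z_{ik}=0$ for every other hub $i$;*

*(iii) if $k\in V_0$, then $z_{ik}=0$ on every parking path of a layer other than $V_0$.*

*Proof.* On $P_0$ we have $f_1=Rh+\sum_i\alpha_i$. By (3) and (4),

$$\sum_i\alpha_i\ \ge\ \sum_kz_{kk}\ \ge\ \frac1R\sum_{i,k}z_{ik}\ =\ h.$$

The solutions $F_\xi$ attain equality. Hence on $\mathcal F$ we have $\sum_i\alpha_i=h$ and, for all $k$,

$$\sum_i\alpha_{ik}=z_{kk},\qquad\sum_iz_{ik}=Rz_{kk}. \tag{9}$$

The solutions $F_\xi$ also have $\alpha_i=0$ outside the hubs, which minimises $f_2$. So the same holds on $\mathcal F$, and by (5) the vector $\beta$ vanishes outside $T$. Then $f_3=-x(\Pi)\ge-|\Pi|$, again with equality at $F_\xi$. Thus $F_\xi\in\mathcal F$, and $x_e=1$ on $\mathcal F$ for all $e\in\Pi$.

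There are $h$ hubs and $\alpha_i\le1$, so $\alpha_i=1$ for every hub $i$. By (1) and (4), $\alpha_{ik}=z_{ik}$ for every hub $i$ and all $k$. Equation (9) now gives

$$\sum_{i\text{ a hub}}z_{ik}=z_{kk}.$$

If $k$ is not a hub, all hubs have smaller labels than $k$. The sum is then zero, and so $x^k=0$. If $k$ is a hub, $z_{kk}$ is itself a term of the sum, so all the other terms vanish. A hub can therefore lie only on its own ring, and $z_{kk}=1$ by (1). Together with (9), this proves (i) and (ii).

Finally, let $i$ be an end of $e\in\Pi$. We have $x^k_e\le z_{ik}$ for all $k$, and both sides sum to 1 over $k$. Hence $x^k_e=z_{ik}$, so $z_{ik}$ is constant along each parking path. The paths in (iii) contain a hub other than $k$, so this constant is zero. ∎

### 5.4 Valid inequalities on the face

For a signing $\sigma$, put

$$f_\sigma=u(\text{monochromatic core edges})-u(\text{closing edges}).$$

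A redirected core edge keeps the status it had in the core. The value of $f_\sigma$ at $F_\xi$ is $M(\sigma,\xi)$.

We use the theorem of Seymour (1979): a vector $x\ge0$ on the edges of a graph is a nonnegative combination of incidence vectors of cycles if and only if $2x_e\le x(\delta(S))$ for every cut $\delta(S)$ and every $e\in\delta(S)$.

**Lemma 5.3.** *For every signing $\sigma$, we have $f_\sigma\ge0$ on $\mathcal F$.*

*Proof.* By Lemma 5.2(i), $\beta$ contributes nothing to $f_\sigma$. Every closing edge has an end in $V_0$. So if $k\notin V_0$, then $x^k$ vanishes on closing edges and contributes a nonnegative amount.

Fix $k\in V_0$. Given a cut and an edge $e$ in it, let $S$ be the side not containing $k$, and let $l$ be the end of $e$ in $S$. By (7) and (2), $x^k(\delta(S))\ge2z_{lk}\ge2x^k_e$. Seymour's theorem gives

$$x^k=\sum_C\mu_C\chi^C,$$

where the sum is over a family of cycles, $\chi^C$ is the incidence vector of $C$, and all $\mu_C>0$. It suffices to show that each $C$ has at least as many monochromatic core edges as closing edges.

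By Lemma 5.2, $C$ avoids all other hubs and all parking paths of layers other than $V_0$. If $C$ meets a parking path of $V_0$, it must be that path closed through $k$. It then has $R$ nodes and no closing edge. Otherwise $C$ lies within the layers, and its closing edges are all incident with $k$.

Suppose that $C$ has exactly one closing edge. Then it has an odd number of edges between each two consecutive layers. As $\ell$ is odd, it has an odd number of core edges. Contracting the link edges turns it into an odd closed walk in the core, and such a walk has a monochromatic edge.

It remains to exclude cycles with two closing edges. If $R>\ell$, only one closing edge is incident with $k$. So assume $R=\ell$, and recall that then $a=(\kappa-1)d$.

Consider a cycle $C$ of the family in which both neighbours of $k$ lie in $V_1$. These neighbours agree where windows 0 and 1 overlap, so they differ on the last $d$ positions of window 1. Those positions belong to windows $1,\dots,\kappa-1$, so their bits do not change along a path inside $V_1\cup\dots\cup V_{\kappa-1}$. The path $C-k$ avoids $V_0$, and must therefore reach $V_\kappa$. Hence

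$$|C|\ge2(\kappa-1)+2=R+1.$$

By symmetry, the same holds if both neighbours lie in $V_{\ell-1}$, which is the case of two closing edges. Every other cycle of the family through $k$ is a closed parking path or meets all layers, so it has at least $R$ nodes. However, (2) and Lemma 5.2(ii) give

$$\sum_{C\ni k}\mu_C=z_{kk}=1,\qquad\sum_C\mu_C|C|=\sum_iz_{ik}=R.$$

So every cycle of the family through $k$ has exactly $R$ nodes, and none has two closing edges. ∎

### 5.5 The lower bound

**Proposition 5.4.** *If $G$ has a strong formulation of size $s$, then $\operatorname{rk}_+M\le s+1$.*

*Proof.* For each $\sigma$, let $c^\sigma$ be the coefficient vector of

$$\Lambda^3f_1+\Lambda^2f_2+\Lambda f_3+f_\sigma$$

as a linear function of $u$. Choose $\Lambda$ so large that every $c^\sigma$ is positive and attains its minimum over $P_0$ on $\mathcal F$. Then choose $b$ so large that, for every $\sigma$, the full objective attains its minimum over $P(G)$ on $P_0$. Both choices are possible because there are finitely many signings and finitely many vertices of $P(G)$.

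Let $K$ be the constant value of $\Lambda^3f_1+\Lambda^2f_2+\Lambda f_3$ on $\mathcal F$. Lemma 5.3 gives $\mathrm{LB}(c^\sigma,b)\ge K$, while $F_\xi$ costs $K+M(\sigma,\xi)$.

Let $g_1\ge0,\dots,g_s\ge0$ be the inequalities of a strong formulation $Q$. The function $\varphi_{c^\sigma,b}-K$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with $\theta_0(\sigma)+\sum_r\theta_r(\sigma)g_r$ for some multipliers $\theta_r(\sigma)\ge0$. Evaluating at $w^{F_\xi}$ writes $M$ as a sum of $s+1$ nonnegative matrices of rank at most one. ∎

Since $f_1$ has coefficient 1 on every edge, the edge costs in this proof can be taken arbitrarily close to one another in ratio.

*Proof of Theorem 4.1(a).* If $R\ge5$ is odd and $m\ge n^{(\gamma-1)/(\gamma-2)}$, take $\kappa=\gamma-1$. Otherwise take $\kappa=\gamma$. Put

$$L=\min\{n,\ m^{1-1/\kappa},\ \Delta^{\kappa-1}\}.$$

In the first case $L=n$, because $\Delta\ge m/n$. So in both cases $mL\ge\Phi$. Also $m/n\le L$, since $m/n\le\Delta\le n$ and $m/n\le\sqrt m$.

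Let $D$ be the least power of two that is at least $\max\{m/n,L^{1/(\kappa-1)}\}$. Then $2\le D\le2\min\{L,\Delta\}$. We choose $N$ as follows.

- If $R>\ell$, let $N$ be the least power of two that is at least $\max\{L,D\}$. Then $D\le N\le D^{\kappa-1}$.
- If $R=\ell$, let $N=D^{\kappa-1}$. Here $m\le n^{\kappa/(\kappa-1)}$, by assumption or, for $R=3$, because $m\le n^2$. This implies $m/n\le L^{1/(\kappa-1)}$, so $D\le2L^{1/(\kappa-1)}$.

In both cases (8) holds and $L\le N=O(L)$. Since $L\le n$ and $L^{\kappa/(\kappa-1)}\le m$, we have $ND=O(m)$.

Take $t=\lceil m/(ND)\rceil$. Then $m\le tND=O(m)$ and $tN=O(m/D)=O(n)$, so $G$ has the required numbers of nodes and edges and the required degree. Finally, $tN^2D\ge mL\ge\Phi$. Theorem 5.1 and Proposition 5.4 complete the proof. ∎

## 6 A Marked Ring Formulation

A *marked ring* is a ring $C$ together with a nonempty set $A$ of its nodes. In a solution, $A$ is the set of nodes of $C$ on the tertiary ring. Give each marked ring a weight $\lambda_{C,A}\ge0$, and put

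$$x_e=\sum_{e\in C}\lambda_{C,A},\qquad y_i=\sum_{i\in C}\lambda_{C,A},\qquad\alpha_i=\sum_{i\in A}\lambda_{C,A}. \tag{10}$$

Add nonnegative variables $y_{ij}$ and $\beta_e$, the second equation of (1), and constraints (5) and (6). Every solution gives a feasible point of the same cost.

This formulation is strong for every labelling. To see this, define $x^k_e$, $z_{ik}$ and $\alpha_{ik}$ by restricting the sums (10) to rings with smallest node $k$. The first equation of (1) is immediate, and all variables lie in $[0,1]$. Constraints (2), (3), (4) and (7) are homogeneous and hold for each single marked ring, so they hold for the sums. We obtain a point of $P(G)$ with the same objective value.

*Proof of Theorem 4.1(b).* We generate the vectors (10) by flows.

Order the nodes by non-increasing degree, and call the first node of a ring its *root*. Let $G_r$ be the subgraph induced by $r$ and all later nodes. Let $E_r$ be the set of its edges that have an end within distance $\gamma-1$ of $r$ in $G_r$. Every ring with root $r$ lies in $E_r$.

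If $r$ has degree $d_r$ in $G$, then all degrees in $G_r$ are at most $d_r$. Hence $|E_r|\le\gamma\min\{m,d_r^\gamma\}$. This minimum is at most each of $m$, $d_rm^{1-1/\gamma}$ and $d_r\Delta^{\gamma-1}$. Summing over $r$ gives

$$\sum_r|E_r|\le2\gamma\Phi.$$

Next, take $O(\log n)$ colourings $\psi:V\to\{1,\dots,R\}$ such that every set of at most $R$ nodes receives distinct colours under one of them. Random colourings suffice, since each succeeds for a given set with probability at least $e^{-R}$.

For each $\psi$ and each $r$ with $E_r\neq\emptyset$, build an acyclic digraph on states $(v,B,\theta)$. Here $v$ is an end of an edge of $E_r$, the set $B$ records the colours used, and $\theta\in\{0,1\}$ records whether a node has been marked. The arcs are as follows.

1. For $\theta'\in\{0,1\}$, an arc leads from the source to $(r,\{\psi(r)\},\theta')$. It visits $r$, and marks it if $\theta'=1$.
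2. For $\{v,v'\}\in E_r$ with $\psi(v')\notin B$ and for $\theta'\in\{0,1\}$, an arc leads from $(v,B,\theta)$ to $(v',B\cup\{\psi(v')\},\max\{\theta,\theta'\})$. It uses $\{v,v'\}$ and visits $v'$, marking it if $\theta'=1$.
3. If $|B|\ge3$ and $\{v,r\}\in E_r$, an arc leads from $(v,B,1)$ to the sink. It uses $\{v,r\}$.

Every source-sink path describes a marked ring, and every marked ring is described by such a path for some $\psi$ and $r$.

Take a nonnegative source-sink flow in each digraph. Let $x_e$, $y_i$ and $\alpha_i$ be the total flow on the arcs that use $e$, visit $i$ and mark $i$, respectively. By path decomposition, these are exactly the vectors (10). Each digraph has $O(|E_r|)$ arcs, and the remaining constraints number $O(m)$. The total size is $O(\Phi\log n)$. ∎

The vector $(x^k,z_{\cdot k})$ constructed above is a convex combination of single rings and the zero vector. So this formulation also implies the modified subtour constraints and the local 2-matching constraints of Carroll et al. (2013). We do not claim that it implies their ghost ring constraints or their cuts for the tertiary ring.

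The same arguments apply to a single cycle.

**Corollary 6.1.** *Fix an odd $\ell\ge3$. Over graphs with at most $m$ edges, the worst-case size of a smallest extended formulation of the convex hull of the $\ell$-cycles is $\Omega(m^{2-2/(\ell+1)})$ and $O(m^{2-2/(\ell+1)}\log m)$.*

*Proof.* Take the core with $t=1$ and $N=D^{\kappa-1}$. It has $\ell D^\kappa$ edges, and $N^2D=D^{2\kappa-1}$. Every $\ell$-cycle has a monochromatic edge, so $M$ is a matrix of slacks of valid inequalities. Theorem 5.1 and Farkas' lemma give the lower bound. For the upper bound, use the flows above with $R=\ell$, allow arcs to the sink only when $|B|=\ell$, and require total flow one. ∎

## 7 Conclusion

For each fixed ring bound, we have found the worst-case size needed to match the ring representatives relaxation with generalised subtour elimination, up to a logarithmic factor. The answer is complete in terms of $m$ alone or $n$ alone. For even $R$ it is complete at every density and degree.

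The result counts all the inequalities of a formulation. A cutting plane algorithm may generate only a few of them for a given cost vector, so we obtain no bound on running time.

Three questions remain open. The first is whether the logarithmic factor is necessary. The second is the answer for odd $R\ge5$ at the densities excluded in Theorem 4.1(a). The third is whether the lower bound holds for every labelling of some network, since our proof labels the hubs first.

## Appendix - Nonnegative Rank of the Matrix $M$

Expectations are taken over a uniformly random signing $\sigma$. For a set $U$ of core nodes, write $\chi_U(\sigma)=\prod_{v\in U}\sigma(v)$ and $\hat q(U)=\mathbb E[q\chi_U]$.

An *arc* of $\mathbb Z_\ell$ is a set of $\kappa$ cyclically consecutive indices. A subset of $\mathbb Z_\ell$ is *short* if it lies in an arc. For a set $J$ of core nodes, put $W_J(\xi)=\{i:v_i(\xi)\in J\}$.

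**Lemma A.1.** *For a uniformly random word $\xi$, the set $W_J(\xi)$ fails to be short with probability at most $|J|^3/(tN^2D)$.*

*Proof.* Identify $\mathbb Z_\ell$ with the vertices of a regular $\ell$-gon. A set is short exactly when its convex hull misses the centre. Sets of at most two indices are short. By Carathéodory's theorem, a set that is not short contains a triple that is not short.

The cyclic gaps $g_1,g_2,g_3$ of such a triple are at most $\kappa-1$ and sum to $\ell$. Its three windows cover $\sum_j\min\{a,g_jd\}$ positions. We claim that this is at least $2a+d$.

- If at least two terms equal $a$, the remaining term is at least $d$.
- If exactly one term equals $a$, the other two sum to at least $\kappa d\ge a+d$.
- If no term equals $a$, the sum is $\ell d\ge2a+d$.

Hence three given nodes in these layers all lie on $C_\xi$ with probability at most $1/(tN^2D)$. A union bound over the triples in $J$ completes the proof. ∎

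Put $\varepsilon=1/(\ell2^{\ell+1})$. A *density* is a function $q\ge0$ on signings with $\mathbb Eq=1$. Write $\|q\|$ for its maximum. Let $J(q)$ be the union of all sets $U$ with $|U|\le\ell$ and $|\hat q(U)|>\varepsilon$. The next lemma is a standard form of the lemma of Chang (2002).

**Lemma A.2.** *Every density satisfies $|J(q)|\le2\ell\varepsilon^{-2}\ln\|q\|$.*

*Proof.* Among the sets defining $J(q)$, choose $U_1,\dots,U_\nu$ with union $J(q)$, each containing a node outside the earlier ones. Then $\chi_{U_1},\dots,\chi_{U_\nu}$ are independent uniform signs.

Put $Z=\sum_j\operatorname{sign}(\hat q(U_j))\chi_{U_j}$, so that $\mathbb E[qZ]\ge\nu\varepsilon$. Jensen's inequality gives

$$e^{\nu\varepsilon^2}\le\mathbb E[qe^{\varepsilon Z}]\le\|q\|(\cosh\varepsilon)^\nu\le\|q\|e^{\nu\varepsilon^2/2}.$$

Thus $\nu\le2\varepsilon^{-2}\ln\|q\|$, and $|J(q)|\le\ell\nu$. ∎

We now define a functional that treats $C_\xi$ as if its signs could alternate. For a short set $W$, take an arc containing it. Let $\omega(W)$ be the average of $\prod_{i\in W}\tau_i$ over the two signings $\tau$ that alternate along this arc. Since $\ell=2\kappa-1$, the common indices of two arcs are consecutive in both. So $\omega(W)$ does not depend on the chosen arc. Put

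$$\mathcal L_\xi(q)=\sum_{W\text{ short}}\omega(W)\,\hat q(\{v_i(\xi):i\in W\}).$$

This is linear in $q$. We have $\omega(\emptyset)=1$ and $\omega(\{i,i+1\})=-1$, and

$$M(\sigma,\xi)=\sum_i\frac{1+\sigma(v_i(\xi))\,\sigma(v_{i+1}(\xi))}{2}-1.$$

It follows that

$$\mathcal L_\xi(M(\cdot,\xi))=-1. \tag{11}$$

**Lemma A.3.** *Every density satisfies $\mathcal L_\xi(q)\ge-2^\ell$. If $W_{J(q)}(\xi)$ is short, then $\mathcal L_\xi(q)\ge-1/(2\ell)$.*

*Proof.* The first claim follows from $|\omega|\le1$ and $|\hat q|\le1$.

Suppose that $W_0=W_{J(q)}(\xi)$ is short, and fix an arc containing it. Consider the terms of $\mathcal L_\xi(q)$ with $W\subseteq W_0$. Their sum is the average, over the two alternating signings $\tau$ of the arc, of

$$\mathbb E\big[q\ \big|\ \sigma(v_i(\xi))=\tau_i\text{ for all }i\in W_0\big].$$

This is nonnegative. Every other term involves a node outside $J(q)$, so it has absolute value at most $\varepsilon$. There are at most $2^\ell$ such terms, and $2^\ell\varepsilon=1/(2\ell)$. ∎

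*Proof of Theorem 5.1.* Let $s=\operatorname{rk}_+M$. After rescaling the factors, we can write

$$M(\sigma,\xi)=\sum_{r=1}^s\lambda_r(\xi)\,q_r(\sigma),$$

where each $q_r$ is a density and each $\lambda_r\ge0$. All entries of $M$ are at most $\ell$. Averaging over $\sigma$, and separately evaluating at a maximiser of $q_r$, we obtain

$$\sum_r\lambda_r(\xi)\le\ell,\qquad\lambda_r(\xi)\le\frac{\ell}{\|q_r\|}.$$

Call $r$ *bad for* $\xi$ if $W_{J(q_r)}(\xi)$ is not short. By (11) and Lemma A.3,

$$-1=\sum_r\lambda_r(\xi)\,\mathcal L_\xi(q_r)\ \ge\ -\frac12-\ell2^\ell\sum_{r\text{ bad for }\xi}\frac1{\|q_r\|}.$$

Average over $\xi$ and apply Lemmas A.1 and A.2. This gives

$$\frac12\ \le\ \frac{\ell2^\ell}{tN^2D}\sum_{r=1}^s\frac{|J(q_r)|^3}{\|q_r\|}\ \le\ \frac{\ell2^\ell(2\ell\varepsilon^{-2})^3}{tN^2D}\sum_{r=1}^s\frac{(\ln\|q_r\|)^3}{\|q_r\|}.$$

Each term of the last sum is at most $27/e^3<2$. Since $1/\varepsilon=2^{O(\ell)}$, we conclude that $s\ge2^{-O(\ell)}\,tN^2D$. ∎
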